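# THE PRICE OF FORGETTING:

Claude

*Autonomous unpublished manuscript*

## A sharp information threshold for learning from incomplete beliefs

**Abstract**

An agent learns about one of finitely many states. Between observations he keeps only some expectations of his posterior, such as its marginals. He rebuilds a joint belief consistent with them by a fixed rule that does not depend on the signal structure. For every such memory that can register certainty in each state, we find exactly how informative signals must be for the best rule to guarantee learning. Informativeness is the Kullback–Leibler divergence from the true signal distribution to the mixtures of the false ones. The threshold is $\log K$, where $K$ is an explicit integer determined by the memory. It is zero only when the whole joint distribution is kept, and it is $(d-1)\log k$ for the marginals of $d$ variables with $k$ values each. Remembering more can raise it. Below the threshold, every tame rule, including any built from arithmetic, exponentials and optimization, fails on an open set of signal structures. There, two agents with priors in suitable open sets see the same data and, with probability close to one, become certain of different states.

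Keywords: Learning, disagreement, bounded memory, copulas, assumed density filtering.

JEL classification: C11, D83, D91.

## 1 Introduction

Shared evidence does not always bring opinions together. One explanation is that the world has too many dimensions for anyone to carry a complete probability distribution over it. Loh and Phelan (2019) make this idea precise. In their leading example, an agent pulls $d$ arms of unknown quality and sees only the total payoff. He remembers a marginal belief about each arm, multiplies these marginals when a signal arrives, applies Bayes' rule, and keeps the new marginals. Such an agent can become certain of a false state, and two such agents can disagree forever.

This agent does two things that a Bayesian does not. He forgets part of his posterior, and he fills the gap by assuming independence. If the second step is at fault, a better copula should cure the problem. If the first is at fault, it might be enough to remember a few correlations. Whether dimensionality itself causes disagreement depends on whether any such repair works.

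We settle this question for all repairs of the following kind. The agent may store the expectations of any collection of random variables, provided they can register certainty in each of the $N$ states. He may rebuild his joint belief by any rule that respects the stored numbers and depends only on them. Signals take finitely many values and never rule out a state. We measure their informativeness by the Kullback–Leibler divergence from the true signal distribution to the nearest mixture of false ones.

Our main result is that the best rule has a sharp threshold, $\log K$, where $K$ is an integer that can be read off the memory (Theorem 1). One explicit rule learns the truth from every interior prior whenever informativeness exceeds $\log K$. No rule can give this guarantee at any lower level. Since $K=1$ only for complete memory, every omission from the joint distribution has a price.

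The failure is robust for tame rules, a class that includes every rule defined through arithmetic, exponentials and optimization. At any level below the threshold, there is an open set of signal structures that identify every state at that level and yet polarize agents with suitable priors (Theorem 2).

The formula has three further consequences.

1. For the marginals of $d$ binary variables, the best copula needs $d-1$ bits per signal. For the independence copula with $d\ge2$, no finite amount suffices.
2. The best memory of $m$ numbers, for $2\le m\le N-1$, has threshold between $\log\frac{N}{m+1}$ and $\log\frac{5N}{m+1}$. At a fixed level of informativeness, guaranteed learning therefore requires memory proportional to the number of states.
3. With five or more binary variables, remembering all pairwise marginals gives a strictly higher threshold than remembering single marginals.

We first review related work. Section 2 gives the model and the main results, Section 3 develops their implications, and Section 4 concludes. Proofs are in the Appendix.

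### Related Literature

The closest paper is Loh and Phelan (2019). In the numbering of its July 2017 version, Proposition 1 gives sufficient conditions for consistency under the independence copula. Proposition 2 gives a sufficient condition for a false state to attract beliefs when the copula stays within a bounded ratio of independence. We take from that paper the cycle of reconstruction, updating and forgetting, and the use of divergences to convex hulls. Our lower bound covers every copula and every larger memory of expectations. Our optimal copula lies outside their class.

Acemoglu et al. (2016) and Fryer et al. (2019) trace lasting disagreement to uncertainty or ambiguity about what signals mean. Our agents know the signal structure and agree on it. Establishing local attraction through the drift of log-likelihood ratios is standard in work on misspecified learning; see Berk (1966), Bohren and Hauser (2021) and Frick et al. (2023). The difficulty here is to find a region of attraction without knowing the rule.

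With maximum-entropy reconstruction, our procedure is assumed density filtering (Boyen and Koller, 1998; Minka, 2001). Boyen and Koller control its error through mixing of the hidden state, which is absent when the state is fixed. Lee et al. (2025) give batch sizes sufficient for repeated Gaussian approximation to be accurate in smooth models. Spiegler (2017) studies extrapolation from partial statistics as a model of belief formation. These papers analyze particular rules, whereas we optimize over all of them.

Another literature bounds the number of memory states or bits and leaves the algorithm free (Cover, 1969; Hellman and Cover, 1970; Wilson, 2014; Brown et al., 2022). Within it, Leung (2020) relates disagreement to the size of memory relative to the number of states. Our agent instead stores real numbers exactly and must treat them as expectations.

## 2 Main Model

### 2.1 Setup

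The state lies in a set $\Theta$ with $N\ge2$ elements. An *experiment* $f$ consists of a finite signal set $Y$ and strictly positive distributions $f_\theta$ on $Y$, one for each state. For $\mu\in\Delta(\Theta)$, write $f_\mu=\sum_\theta\mu(\theta)f_\theta$. The signals $y_1,y_2,\dots$ are drawn independently from $f_{\theta^*}$, where $\theta^*$ is the true state. The *informativeness* of $f$ at $\theta$ is

$$I(f,\theta)=\min_{\mu\in\Delta(\Theta\setminus\{\theta\})}D_{\mathrm{KL}}(f_\theta\,\|\,f_\mu).$$

A *memory* is a linear space $V\subset\mathbb R^\Theta$ that contains the constants. The *record* of a measure $\pi$ is the linear functional

$$[\pi](h)=\sum_\theta\pi(\theta)h(\theta),\qquad h\in V.$$

Storing the record of a belief takes $m=\dim V-1$ numbers. The memory is *complete* if $V=\mathbb R^\Theta$. Records of beliefs form an $m$-dimensional polytope $P$. Its relative interior $P^\circ$ consists of the records of full-support beliefs.

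Throughout, we assume that the memory can register certainty.

**A1 (Separation):** For each $\theta$, there is $e_\theta\in V$ with $e_\theta(\theta)=0$ and $e_\theta\ge1$ elsewhere.

Thus the records $[\delta_\theta]$ of the point masses are distinct vertices of $P$. The leading example is *marginal memory*, where $\Theta=\{1,\dots,k\}^d$ and $V$ consists of the functions $\sum_i g_i(\theta_i)$. It satisfies A1, as does every larger memory: take $e_\theta$ to be the Hamming distance from $\theta$.

A *rule* is any map $R:P^\circ\to\Delta(\Theta)$ with $[R(x)]=x$. A *prior* is a record $x_0\in P^\circ$. The agent reconstructs, updates and forgets:

$$\pi_n=R(x_n),\qquad x_{n+1}(h)=\frac{\sum_\theta\pi_n(\theta)f_\theta(y_{n+1})h(\theta)}{f_{\pi_n}(y_{n+1})}.\tag{1}$$

The record stays in $P^\circ$. The agent *learns the truth* if $\pi_n\to\delta_{\theta^*}$ almost surely.

The *threshold* $\Lambda(R)$ is the infimum of the levels $\lambda\ge0$ such that the agent learns the truth from every prior, for all $f$ and $\theta^*$ with $I(f,\theta^*)>\lambda$. If there is no such level, $\Lambda(R)=\infty$.

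With marginal memory, (1) is the updating process of Loh and Phelan, and $R$ is their copula. Their general signal $y=\Phi(X_1,\dots,X_d)$ can generate any experiment. To see this, take $X_i$ uniform on $[\theta_i,\theta_i+1)$, and let $\Phi$ read $\theta$ from the integer parts and use a fractional part to draw from $f_\theta$.

### 2.2 A Cautious Reconstruction Rule

Let $V_+$ be the cone of nonnegative functions in $V$. Call a function *elementary* if it spans an extreme ray of $V_+$, and define

$$K=\max\big\{|\operatorname{supp}h| : h\text{ is elementary}\big\}.$$

An elementary function is a remembered quantity that cannot be split into finer nonnegative ones. So $K$ is the largest number of states that such a quantity pools together. Geometrically, it is the largest number of vertices of $P$ that lie off a single facet.

Because the elementary functions generate the constant $1$, we have $K=1$ exactly when $V$ contains the indicator of every state, that is, when memory is complete.

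Let

$$M_\theta(x)=\max\{\pi(\theta):\pi\in\Delta(\Theta),\ [\pi]=x\}$$

be the highest probability of $\theta$ that the record allows.

**Lemma 1.** *There is a continuous, piecewise linear rule $R^*$ such that*

$$R^*(x)(\theta)\ge M_\theta(x)/K\qquad\text{for all }x\in P^\circ,\ \theta\in\Theta.\tag{2}$$

Whatever posterior the agent forgot, this rule returns to each state at least a fraction $1/K$ of its probability. Weighting each outcome by its largest possible probability is the idea behind the universal code of Shtarkov (1987). Here the weights must also reproduce the record.

For marginals $W^1,\dots,W^d$, we have $K=k^{d-1}$ (Proposition 3). The rule first gives each state the mass $k^{-(d-1)}\min_iW^i(\theta_i)$, and then couples what is left of the marginals.

### 2.3 Results on Consistency

#### Consistent Learning

**Theorem 1** (The price of forgetting). *For every memory satisfying A1,*

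$$\min_R\Lambda(R)=\log K.$$

*More precisely:*

*(i) Under any rule satisfying (2), if $I(f,\theta^*)>\log K$, then from every prior*

$$\limsup_{n\to\infty}\frac1n\log\big(1-\pi_n(\theta^*)\big)\le-\big(I(f,\theta^*)-\log K\big)\qquad\text{a.s.}$$

*(ii) For every rule and every $\lambda<\log K$, there are an experiment $f$, a state $\theta^*$ with $I(f,\theta^*)>\lambda$, and a prior $x_0$ such that $x_n=x_0$ for all $n$, whatever signals occur.*

Part (i) weighs a gain against a loss. On average, each signal adds at least $I(f,\theta^*)$ to a suitable log odds of the truth. Each reconstruction removes at most $\log K$.

Part (ii) shows that this loss cannot be avoided. A rule must divide the weight of a pool among its $K$ members, so some member gets a share of at most $1/K$. Evidence for that member is then offset by evidence against the others. This part assumes no regularity of the rule.

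The theorem yields a converse to the consistency theorem of Doob (1949).

**Corollary 1.** *Under A1, the following are equivalent: (a) memory is complete; (b) some rule learns the truth from every prior, for all $f$ and $\theta^*$ such that $f_\theta\ne f_{\theta^*}$ whenever $\theta\ne\theta^*$.*

The customary rule selects the belief of greatest entropy among those with the given record. It is as far from optimal as possible.

**Proposition 1.** *For every incomplete memory satisfying A1, the maximum-entropy rule has $\Lambda=\infty$. In particular, this holds for the independence copula when $d,k\ge2$.*

#### Inconsistent Learning

The failure in Theorem 1(ii) uses an experiment tuned to one prior, and that experiment may say little in states other than $\theta^*$. We now remove both limitations.

Call a rule *tame* if its graph is definable in an o-minimal expansion of the real field that contains the exponential function. By Wilkie (1996), this covers every rule described by a finite formula using real constants, arithmetic, inequalities, $\exp$, $\log$ and quantifiers over real variables. In particular, the formula may involve maximization. The maximum-entropy rule, $R^*$, and the rules given by the independence, Clayton, Frank and Gumbel copulas are all tame.

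**Theorem 2** (Robust disagreement). *Let the memory be incomplete and satisfy A1. Let $R$ be tame, $0\le\lambda<\log K$ and $\kappa>0$. There are distinct states $\theta^*$ and $t$, and a nonempty open set of experiments with $N+1$ signals, such that the following hold for each $f$ in the set when $\theta^*$ is true.*

*(i) $I(f,\theta)>\lambda$ for every state $\theta$.*

*(ii) For every $\varepsilon>0$, there are nonempty open sets of priors $U$ and $U'$ with the following property. If two agents start in $U$ and $U'$ and observe the same signals, then with probability at least $1-\varepsilon$ their beliefs converge to $\delta_t$ and $\delta_{\theta^*}$, respectively.*

*(iii) From every prior with $\min_\theta R(x_0)(\theta)\ge\kappa$, beliefs converge to $\delta_t$ with positive probability.*

Arbitrarily small initial differences can persist in these experiments. Join a prior in $U$ to a prior in $U'$ by a finite chain of nearby priors. On the event in (ii), some agent in the chain converges to $\delta_t$ while the next does not. Hence this happens with positive probability for some fixed neighboring pair.

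Theorem 2 needs a condition such as tameness. A rule that oscillates forever as beliefs grow extreme can keep reviving discarded hypotheses.

**Proposition 2.** *For every memory satisfying A1, there is a continuous rule with the following property. If $I(f,\theta)>0$ for all $\theta$, then from every prior, beliefs converge to a point mass on a false state with probability zero.*

This rule avoids false certainty, but it remains subject to Theorem 1(ii).

### 2.4 A 2x2 Model

Let $\Theta=\{0,1\}^2$, and let the agent remember $p=\Pr(\theta_1=1)$ and $q=\Pr(\theta_2=1)$. Here $K=2$, so the price of forgetting the correlation is one bit.

The beliefs with given marginals form a segment. At each endpoint some state has probability zero, so only the midpoint satisfies (2). The cautious rule therefore averages the two Fréchet bounds:

$$R^*(p,q)(1,1)=\tfrac12\big(\min\{p,q\}+\max\{p+q-1,0\}\big).$$

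If $p=q$ is small, independence gives the state $(1,1)$ probability $p^2$. The cautious rule gives it $p/2$. It keeps alive the possibility that the agent is wrong about both variables at once.

An informal calculation shows why a full bit is needed. Suppose $q\ll p\ll1$. Any rule gives at most half of the mass $q$ to one of $(0,1)$ and $(1,1)$. Let that state be true. Consider a signal that is almost certain in the true state and almost impossible in the other state with $\theta_2=1$. Give it probability $0.6$ in $(0,0)$ and $0.55$ in $(1,0)$.

This signal multiplies $p$ by about $0.55/0.6$, and it multiplies $q$ by at most about $0.5/0.6$. Both marginals fall and their order is preserved. The signal favors the truth over every alternative, yet it moves the agent toward $(0,0)$. In the proof of Theorem 2, tameness ensures that the same state is underweighted in every later period.

## 3 Discussion and Implications

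### 3.1 What to Remember

Theorem 1 reduces the comparison of memories to the computation of $K$.

**Proposition 3.**

*(i) Marginal memory on $\{1,\dots,k\}^d$ has $K=k^{d-1}$.*

*(ii) Every memory of $m$ numbers satisfying A1 has $N/(m+1)\le K\le N-m$.*

*(iii) For $2\le m\le N-1$, some memory of at most $m$ numbers satisfies A1 and has $K\le5N/(m+1)$.*

*(iv) On $\{0,1\}^d$ with $d\ge2$, memory of all pairwise marginals has $K=2^d-d(d+1)/2$. This exceeds $2^{d-1}$ when $d\ge5$.*

By (ii), guaranteeing learning at informativeness level $\lambda$ takes at least $Ne^{-\lambda}-1$ numbers. With $N=k^d$, no memory of subexponential size does so for fixed $\lambda$. Together with (iii), this shows that doubling a well-chosen memory is worth about one bit per signal.

Part (iv) holds because the agent must honor what he stores. Adding statistics creates new elementary functions, and these can pool more states than the old ones did. In the worst case, an agent who remembers all pairwise correlations would do better to discard them.

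### 3.2 Patience and Persuasion

Loh and Phelan suggest that agents who process several signals together are less prone to error. Suppose the agent applies (1) once per batch of $b$ signals. The best threshold among tame rules then becomes exactly $(\log K)/b$.

**Corollary 2.** *Assume A1.*

*(i) Under $R^*$, the agent learns the truth from every prior if $b\,I(f,\theta^*)>\log K$. The same is true if*

$$\rho=\max_{\theta\ne\theta^*}\sum_y\sqrt{f_{\theta^*}(y)f_\theta(y)}<1\qquad\text{and}\qquad b>\frac{\log N}{\log(1/\rho)}.$$

*(ii) Suppose memory is incomplete, $R$ is tame and $0\le\lambda<(\log K)/b$. Then there is an experiment with $I(f,\theta)>\lambda$ for all $\theta$ in which the conclusion of Theorem 2(ii) holds for agents who use batches of size $b$.*

In any identified model with $d$ arms, the cautious copula and a fixed batch size above $d\log k/\log(1/\rho)$ therefore eliminate long-run disagreement.

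The threshold also limits persuasion. Suppose a sender publicly chooses each period's experiment after seeing the history. If likelihood ratios are uniformly bounded and informativeness at the truth is always at least some $\lambda>\log K$, the proof of Theorem 1(i) applies unchanged, and the cautious agent learns. If the required level is below $\log K$, Theorem 1(ii) gives, for each rule, a prior and a true state at which the sender can meet the requirement forever without moving the agent's belief.

### 3.3 Scope of the Results

The threshold is a worst-case guarantee. Many experiments below it produce learning, and the experiments that we construct need not be sums of Bernoulli arms.

Two restrictions on the agent define the problem. First, the stored numbers are expectations, and reconstruction respects them. Second, the rule depends on the current record alone, as a copula does. We make no claim about agents who keep a calendar, use nonlinear summaries, or tailor their memory or rule to one known experiment.

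## 4 Conclusion

For agents who summarize beliefs by expectations satisfying A1, the possibility of failed learning is caused by forgetting itself. No fixed reconstruction rule and no incomplete list of correlations removes it. The choice of rule still matters a great deal. Maximum entropy can fail with arbitrarily informative signals, while cautious reconstruction succeeds as soon as informativeness exceeds $\log K$. No rule has a lower threshold.

## References

ACEMOGLU, D., V. CHERNOZHUKOV, AND M. YILDIZ (2016): "Fragility of asymptotic agreement under Bayesian learning," *Theoretical Economics*, 11, 187–225.

BERK, R. H. (1966): "Limiting behavior of posterior distributions when the model is incorrect," *Annals of Mathematical Statistics*, 37, 51–58.

BOHREN, J. A. AND D. N. HAUSER (2021): "Learning with heterogeneous misspecified models: Characterization and robustness," *Econometrica*, 89, 3025–3077.

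BOYEN, X. AND D. KOLLER (1998): "Tractable inference for complex stochastic processes," *Uncertainty in Artificial Intelligence*, 33–42.

BROWN, G., M. BUN, AND A. SMITH (2022): "Strong memory lower bounds for learning natural models," *Conference on Learning Theory*, PMLR 178, 4989–5029.

COVER, T. M. (1969): "Hypothesis testing with finite statistics," *Annals of Mathematical Statistics*, 40, 828–835.

DOOB, J. L. (1949): "Application of the theory of martingales," in *Le Calcul des Probabilités et ses Applications*, CNRS, 23–27.

FRICK, M., R. IIJIMA, AND Y. ISHII (2023): "Belief convergence under misspecified learning: A martingale approach," *Review of Economic Studies*, 90, 781–814.

FRYER, R. G., P. HARMS, AND M. O. JACKSON (2019): "Updating beliefs when evidence is open to interpretation: Implications for bias and polarization," *Journal of the European Economic Association*, 17, 1470–1501.

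HELLMAN, M. E. AND T. M. COVER (1970): "Learning with finite memory," *Annals of Mathematical Statistics*, 41, 765–782.

LEE, J., J. CHOI, AND M. CHAE (2025): "Online Bernstein–von Mises theorem," arXiv:2504.05661.

LEUNG, B. T. K. (2020): "Learning in a small/big world," arXiv:2009.11917.

LOH, I. AND G. PHELAN (2019): "Dimensionality and disagreement: Asymptotic belief divergence in response to common information," *International Economic Review*, 60, 1861–1876. Earlier version dated July 11, 2017.

MINKA, T. P. (2001): "Expectation propagation for approximate Bayesian inference," *Uncertainty in Artificial Intelligence*, 362–369.

SHTARKOV, Y. M. (1987): "Universal sequential coding of single messages," *Problems of Information Transmission*, 23, 175–186.

SPIEGLER, R. (2017): "'Data monkeys': A procedural model of extrapolation from partial statistics," *Review of Economic Studies*, 84, 1818–1841.

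VAN DEN DRIES, L. (1998): *Tame Topology and O-minimal Structures*, Cambridge University Press.

WILKIE, A. J. (1996): "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society*, 9, 1051–1094.

WILSON, A. (2014): "Bounded memory and biases in information processing," *Econometrica*, 82, 2257–2294.

ZIEGLER, G. M. (1995): *Lectures on Polytopes*, Springer.

# Appendices

## A Proofs

### Preliminaries

Let $\mathcal E$ be the set of elementary functions, scaled to have maximum one. We use the following standard facts about polyhedra (Ziegler, 1995). The set $\mathcal E$ is finite and generates $V_+$. The facets of $P$ are the sets $\{x\in P:x(h)=0\}$ with $h\in\mathcal E$. By Farkas' lemma, a linear functional $z$ on $V$ equals $[\nu]$ for some measure $\nu\ge0$ if and only if $z\ge0$ on $\mathcal E$.

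Barycentric coordinates in a fixed triangulation of $P$ without new vertices, extended homogeneously, give a continuous, piecewise linear choice $\nu(z)$ of this measure.

Applying Farkas' lemma to $x-\varepsilon\sum_\theta[\delta_\theta]$ shows that $x\in P^\circ$ if and only if $x(1)=1$ and $x>0$ on $\mathcal E$. Applying it to $x-c[\delta_\theta]$ gives

$$M_\theta(x)=\min\{x(h)/h(\theta):h\in\mathcal E,\ h(\theta)>0\}.\tag{3}$$

For a nonzero $h\in V_+$ and a belief $\pi$ with record $x\in P^\circ$, define the probability vector $\pi^h(\theta)=\pi(\theta)h(\theta)/x(h)$. Then (1) reads

$$x_{n+1}(h)=x_n(h)\,\frac{f_{\pi_n^h}(y_{n+1})}{f_{\pi_n}(y_{n+1})}.\tag{4}$$

In particular, $x_{n+1}\in P^\circ$.

Given $f$, let $B>0$ bound every $|\log(f_\theta(y)/f_{\theta'}(y))|$. It bounds the same expression for mixtures.

Suppose a signal has probability $p$ in state $\theta$ and at most $r$ in every other state. Merging the remaining signals cannot increase divergence, so

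$$I(f,\theta)\ge p\log(1/r)-H(p),\tag{5}$$

where $H$ is binary entropy. Below, $\|\cdot\|$ denotes the maximum norm.

### The Upper Bound

*Proof of Lemma 1.* Let $z=x-K^{-1}\sum_\theta M_\theta(x)[\delta_\theta]$. For $h\in\mathcal E$, each term $M_\theta(x)h(\theta)$ is at most $x(h)$ by (3), and at most $K$ of these terms are nonzero. Hence $z(h)\ge0$. Set

$$R^*(x)=K^{-1}\sum_\theta M_\theta(x)\delta_\theta+\nu(z).$$

This measure is nonnegative and has record $x$, so its mass is $x(1)=1$. It satisfies (2), and it is continuous and piecewise linear by (3). □

*Proof of Theorem 1(i).* Write $e=e_{\theta^*}$, and define

$$Z_n=\log\frac{M_{\theta^*}(x_n)}{x_n(e)},\qquad \xi_{n+1}=\log\frac{f_{\theta^*}(y_{n+1})}{f_{\pi_n^e}(y_{n+1})}.$$

The Bayesian posterior of $\pi_n$ has record $x_{n+1}$. Therefore

$$M_{\theta^*}(x_{n+1})\ge\pi_n(\theta^*)\,\frac{f_{\theta^*}(y_{n+1})}{f_{\pi_n}(y_{n+1})}.$$

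Dividing by (4) with $h=e$ gives

$$Z_{n+1}\ge Z_n+\log\frac{\pi_n(\theta^*)}{M_{\theta^*}(x_n)}+\xi_{n+1}.\tag{6}$$

By (2), the middle term is at least $-\log K$. Since $\pi_n^e(\theta^*)=0$, the conditional mean of $\xi_{n+1}$ is at least $I(f,\theta^*)$. Also $|\xi_{n+1}|\le B$. The strong law for bounded martingale differences yields

$$\liminf_n Z_n/n\ge I(f,\theta^*)-\log K\qquad\text{a.s.}$$

Finally, $1-\pi_n(\theta^*)\le x_n(e)\le\exp(-Z_n)$. □

### Coordinates Near a Facet

From here through the proof of Theorem 2, the memory is incomplete unless stated otherwise. Thus $K\ge2$. Since $P$ has dimension $m$ and $N\ge m+2$ vertices, we also have $m\ge2$.

Choose $h_m\in\mathcal E$ with support of size $K$, and let $F_{m-1}$ be its facet. Extend this facet to a chain of faces

$$F_0\subset F_1\subset\dots\subset F_{m-1}\subset F_m=P,\qquad\dim F_j=j.$$

For $1\le j<m$, choose $h_j\in V_+$ with $F_{j-1}=\{x\in P:x(h_j)=0\}$. Put $h_0=1$.

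The *level* of $\theta$ is the least $j$ with $[\delta_\theta]\in F_j$. Let $L_j$ be the set of states of level $j$. Each $L_j$ is nonempty, $L_0$ consists of a single state $t$, and $|L_m|=K$. Moreover,

$$h_j(\theta)>0\iff\theta\text{ has level at least }j.\tag{7}$$

By this triangularity, $h_0,\dots,h_m$ is a basis of $V$. A record $x\in P^\circ$ is therefore determined by the coordinates

$$u_j(x)=\log\frac{x(h_{j-1})}{x(h_j)},\qquad j=1,\dots,m.$$

Given a rule, write $\mu_j=R(x)^{h_j}$. In particular, $\mu_0=R(x)$.

**Lemma 2.** *There are constants $A,\bar u>0$ such that the following hold for every rule.*

*(a) $\mu_j$ is supported on levels $j$ and above. For $j<m$, $\mu_j(L_j)\ge1-A\exp(-u_{j+1})$.*

*(b) Every $u\in[\bar u,\infty)^m$ is the coordinate vector of a record $x(u)\in P^\circ$.*

*(c) The signal $y$ changes $u_j$ by $\log\big(f_{\mu_{j-1}}(y)/f_{\mu_j}(y)\big)$.*

*Proof.* By (7), we can choose $A$ so that $h_j\le Ah_{j+1}$ on all levels above $j$. The $\mu_j$-mass of those levels is then at most $Ax(h_{j+1})/x(h_j)$. This proves (a).

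For (b), define $x$ by $x(h_j)=\exp(-u_1-\dots-u_j)$, so that $x(1)=1$. Write $h\in\mathcal E$ as $\sum_i\alpha_ih_i$, and let $j$ be the first index with $\alpha_j\ne0$. On $L_j$ we have $h=\alpha_jh_j$, so $\alpha_j>0$. Thus

$$x(h)\ge x(h_j)\Big(\alpha_j-\exp(-\bar u)\sum_{i>j}|\alpha_i|\Big).$$

For large $\bar u$, this is positive for all $h\in\mathcal E$.

Part (c) follows from (4). □

### The Lower Bound for Arbitrary Rules

**Lemma 3.** *Let $\theta^*\in L_m$ and $\gamma\in[0,1)$. Suppose that along a sequence of records, $\min_ju_j\to\infty$ and $\limsup\mu_m(\theta^*)\le\gamma$. Then for every $\lambda<\log(1/\gamma)$, some record in the sequence is left unchanged by every signal of some experiment with $I(f,\theta^*)>\lambda$.*

*Proof.* Let $x$ be a record in the sequence, and let $\pi=R(x)$. For $j<m$, let $t_j$ maximize $\pi$ on $L_j$. By Lemma 2(a), eventually $\pi(t_j)\ge x(h_j)/(2N\|h_j\|)$. Also $\pi(L_m)\le x(h_m)/\min_{L_m}h_m$. Hence

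$$\pi(L_m)/\pi(t_j)\to0\qquad(j<m).\tag{8}$$

Fix a small $\eta>0$ and take $Y=L_m$. For $\theta\in L_m$, set

$$f_\theta(y)=(1-\eta)\mathbf 1\{y=\theta\}+\eta/K.$$

Let $q=f_{\mu_m}$, so that $q\ge\eta/K$. Define the functionals

$$z_y=\sum_{\theta\in L_m}\pi(\theta)\big(q(y)-f_\theta(y)\big)[\delta_\theta].$$

They sum to zero over $y$, and $z_y(h_m)=x(h_m)\big(q(y)-f_{\mu_m}(y)\big)=0$.

By (7), the functionals $[\delta_{t_0}],\dots,[\delta_{t_{m-1}}]$ form a basis of those that vanish on $h_m$. So we can write

$$z_y=\sum_{j<m}\alpha_j(y)[\delta_{t_j}],\qquad\text{with }\sum_y\alpha_j(y)=0.$$

Only finitely many such bases can occur, so $\alpha_j(y)=O(\pi(L_m))$.

Set $f_{t_j}=q+\alpha_j/\pi(t_j)$ for $j<m$, and set $f_\theta=q$ for all remaining states. By (8), these are strictly positive distributions far enough along the sequence. For every $y$,

$$\sum_\theta\pi(\theta)f_\theta(y)[\delta_\theta]=q(y)x-z_y+z_y=q(y)x.$$

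Evaluating at the constant $1$ gives $f_\pi=q$. Thus (1) leaves $x$ unchanged.

The signal $\theta^*$ has probability at least $1-\eta$ in state $\theta^*$. Far enough along the sequence, it has probability at most $\gamma+\eta$ in every other state. By (5),

$$I(f,\theta^*)\ge(1-\eta)\log\frac1{\gamma+\eta}-H(\eta).$$

This exceeds $\lambda$ if $\eta$ was chosen small enough. □

*Proof of Theorem 1(ii).* If memory is complete, then $\lambda<0$ and an uninformative experiment suffices. Otherwise, Lemma 2(b) gives records with $\min_ju_j\to\infty$. At each of them, some state in $L_m$ has $\mu_m$-probability at most $1/K$. Pass to a subsequence on which this is the same state, and apply Lemma 3 with $\gamma=1/K$.

Since $x_0(e_{\theta^*})>0$, the constant belief $R(x_0)$ differs from $\delta_{\theta^*}$. Hence $\Lambda(R)\ge\log K$. Part (i) shows that $R^*$ attains this bound. □

*Proof of Corollary 1.* With complete memory the agent is a Bayesian with a full-support prior, and the strong law gives (b). Otherwise, apply Theorem 1(ii) with $\lambda=0$. The inequality $I(f,\theta^*)>0$ implies that $f_\theta\ne f_{\theta^*}$ for all $\theta\ne\theta^*$, so (b) fails. □

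*Proof of Proposition 1.* Let $g=\sum_{j=1}^m\gamma_jh_j$, choosing each $\gamma_j>0$ sufficiently large relative to the earlier ones. By (7), $g(\theta)<g(\theta')$ whenever $\theta$ has a lower level than $\theta'$. By A1, a small perturbation within $V$ makes $g$ injective while preserving these inequalities.

By Gibbs' inequality, the belief proportional to $\exp(-sg)$ maximizes entropy among beliefs with its record. As $s\to\infty$, the coordinates of this record satisfy

$$u_j=s\Big(\min_{L_j}g-\min_{L_{j-1}}g\Big)+O(1)\to\infty.$$

Meanwhile $\mu_m$ concentrates on the minimizer of $g$ in $L_m$. Take $\theta^*$ to be another member of $L_m$, and apply Lemma 3 with $\gamma=0$. □

### Robust Disagreement

For $\theta\in L_m$, let

$$E_\theta=\{u\in[\bar u,\infty)^m:\ \mu_m(\theta)\le1/K\text{ at the record }x(u)\}.$$

These sets cover $[\bar u,\infty)^m$. They are definable when $R$ is tame.

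We use three facts about a nonempty definable set $S\subset\mathbb R^n$ (van den Dries, 1998, Chapters 3 and 4).

- Its topological boundary has dimension less than $n$.
- Its frontier satisfies $\dim(\overline S\setminus S)<\dim S$.
- There is a finite cylindrical decomposition of $\mathbb R^n$ into cells, each contained in $S$ or disjoint from it.

**Lemma 4.** *If $R$ is tame, there are a state $\theta^*\in L_m$, a nonempty open box $O\subset(0,\infty)^{m-1}$ and a number $C>0$ with the following property. For each compact $Q\subset\Omega=O\times(C,\infty)$, we have $sQ\subset E_{\theta^*}$ for all sufficiently large $s$.*

*Proof.* Put

$$G_\theta=\{(c,\tau)\in\mathbb R^m\times(0,\infty):c/\tau\in E_\theta\}.$$

Let $S$ be the union of the boundaries of the sets $G_\theta$, intersected with $\{\tau>0\}$. Then $\dim S\le m$. Let $S_0=\{c:(c,0)\in\overline S\}$. Since $S_0\times\{0\}\subset\overline S\setminus S$, we have $\dim S_0\le m-1$.

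Take a cell decomposition of $\mathbb R^m$ compatible with $S_0$. Some open cell $D$ of the induced decomposition of $\mathbb R^{m-1}$ meets $(0,\infty)^{m-1}$. The top cell over $D$ has the form

$$\{(c',c_m):c'\in D,\ c_m>g(c')\},$$

where $g$ is continuous or identically $-\infty$. This cell is open, so it is disjoint from $S_0$. Choose an open box $O$ with compact closure in $D\cap(0,\infty)^{m-1}$, and choose $C>0$ exceeding $g$ on $O$. Then $\Omega$ is disjoint from $S_0$.

Let $Q\subset\Omega$ be a compact box. The compact set $Q\times\{0\}$ misses $\overline S$. So for small $\tau_Q>0$, the connected set $Q\times(0,\tau_Q]$ misses $S$ and is covered by the sets $G_\theta$. It meets some $G_\theta$ and misses its boundary, so it lies inside that $G_\theta$.

Now exhaust $\Omega$ by an increasing sequence of compact boxes, and let $\theta^*$ be a state that serves for infinitely many of them. □

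**Lemma 5.** *Let $Q\subset\mathbb R^\ell$ be compact and convex, and let $Q'$ be its closed $\zeta$-neighborhood, with $\zeta>0$. Let $(v_n)$ be an adapted process whose increments have norm at most $B$. Suppose its conditional mean increment lies in $Q$ whenever $v_n\in\bigcup_{s\ge s_0}sQ'$, where $s_0>0$. If $v_0\in sQ$ with $s\ge s_0$, then*

$$\Pr\big(v_n\in(s+n)Q'\text{ for all }n\big)\ge1-2\ell\sum_{n\ge1}\exp\Big(-\frac{\zeta^2(s+n)}{8B^2}\Big).$$

*The right side tends to one as $s\to\infty$.*

*Proof.* Write $v_n=v_0+\sum_{i<n}a_i+w_n$, where $a_i$ is the conditional mean increment. Then $(w_n)$ is a martingale whose increments have norm at most $2B$. By Azuma's inequality and a union bound, the event that $\|w_n\|\le\zeta(s+n)$ for all $n$ has at least the stated probability.

On this event, argue by induction. If $v_i\in(s+i)Q'$ for all $i<n$, then $a_i\in Q$ for all $i<n$. By convexity, $v_0+\sum_{i<n}a_i\in(s+n)Q$. Hence $v_n\in(s+n)Q'$. □

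*Proof of Theorem 2.* Take $\theta^*$ and $\Omega$ from Lemma 4, and let $t$ be the state of level zero.

**Step 1: Target likelihoods.** Fix $\lambda'\in(\lambda,\log K)$. The conclusion of Lemma 4 is preserved when $\Omega$ is multiplied by a positive constant. After scaling it down, we can choose $(c_1,\dots,c_{m-1})\in O$ with

$$\lambda'+c_1+\dots+c_{m-1}+C<\log K.$$

Put $r_j=\exp(-\lambda'-c_1-\dots-c_j)$ for $0\le j<m$. Then $\log(Kr_{m-1})>C$. Choose $\beta\in(0,1/K)$ so small that

$$c_m:=\log\frac{r_{m-1}}{1/K+\beta}>C.$$

Define $p:\Theta\to(0,1]$ by

$$p_\theta=\begin{cases}r_j&\text{if }\theta\in L_j,\ j<m,\\ \beta&\text{if }\theta\in L_m\setminus\{\theta^*\},\\ 1&\text{if }\theta=\theta^*.\end{cases}$$

Write $p_\mu=\sum_\theta\mu(\theta)p_\theta$. Note that $p_\theta\le\exp(-\lambda')<1$ for $\theta\ne\theta^*$.

The segment

$$Q_0=\{(c_1,\dots,c_{m-1})\}\times\big[c_m,\ \log(r_{m-1}/\beta)\big]$$

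lies in $\Omega$. Let $Q_1$ and $Q_2$ be its closed neighborhoods of radius $\zeta$ and $2\zeta$, with $\zeta>0$ small enough that $Q_2\subset\Omega$.

Call an experiment *admissible* if

$$\max_{\mu,\mu'\in\Delta(\Theta)}\left|\sum_yf_{\theta^*}(y)\log\frac{f_\mu(y)}{f_{\mu'}(y)}-\log\frac{p_\mu}{p_{\mu'}}\right|<\frac\zeta2.\tag{9}$$

**Step 2: In every admissible experiment, $t$ attracts.** By Lemmas 4 and 2(a), there is $s_0$ such that $u(x)\in sQ_2$ with $s\ge s_0$ implies

$$\beta\le p_{\mu_m}\le1/K+\beta,\qquad|\log p_{\mu_j}-\log r_j|\le\zeta/4\quad(j<m).$$

At such a record, the vector with entries $\log(p_{\mu_{j-1}}/p_{\mu_j})$ is within $\zeta/2$ of $Q_0$. By (9) and Lemma 2(c), the conditional mean increment of $u$ lies in $Q_1$.

Apply Lemma 5. If $u(x_0)\in sQ_1$, then $u(x_n)\in(s+n)Q_2$ for all $n$, with a probability that tends to one uniformly as $s\to\infty$. On that event $u_1(x_n)\to\infty$. Lemma 2(a) with $j=0$ then gives $\pi_n(t)\to1$.

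For large $s$, let $U$ be the set of records with coordinates in the interior of $sQ_1$. It is open, and it is nonempty by Lemma 2(b).

**Step 3: If $I=I(f,\theta^*)>0$, the truth attracts.** Let $v_n=-\log x_n(e_{\theta^*})$. By (4) and the bound $f_{\pi_n}\ge\pi_n(\theta^*)f_{\theta^*}$, its conditional mean increment is at least $I+\log\pi_n(\theta^*)$. Since $\pi_n(\theta^*)\ge1-\exp(-v_n)$, this increment lies in $[I/2,B]$ when $v_n$ is large.

Apply Lemma 5 with $Q=[I/2,B]$ and radius $I/4$. For large $s$, the set

$$U'=\{x\in P^\circ:\ sI/2<-\log x(e_{\theta^*})<sB\}$$

is open and nonempty. From it, $\pi_n\to\delta_{\theta^*}$ with a probability that tends to one uniformly as $s\to\infty$.

Steps 2 and 3 and a union bound prove (ii) for every admissible experiment with $I(f,\theta^*)>0$.

**Step 4: A route from moderate priors.** There are constants $\kappa'\in(0,1/2]$ and $A'$ such that $\min_\theta R(x)(\theta)\ge\kappa$ implies $\|u(x)\|\le A'$ and $\mu_j(L_j)\ge\kappa'$ for all $j$. Fix $\sigma$ so large that

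- $A'+\log(4/\kappa')\le\sigma\zeta$, and
- $\mu_j(L_j)\ge1/2$ for all $j$ whenever $u\in sQ_1$ with $s\ge\sigma$.

For $\theta\in L_j$, put $\psi_\theta=\exp(-\sigma(c_1+\dots+c_j))$. Suppose that for some $\eta>0$ the experiment has a signal $\dagger$ with

$$\tfrac12<\frac{f_\theta(\dagger)}{\eta\psi_\theta}<2\qquad\text{for all }\theta.\tag{10}$$

The measure $\mu_j$ is supported on levels $j$ and above, and $\psi$ decreases with the level. So for $\theta\in L_j$,

$$\tfrac12\eta\psi_\theta\,\mu_j(L_j)\le f_{\mu_j}(\dagger)\le2\eta\psi_\theta.$$

Let $c=(c_1,\dots,c_m)\in Q_0$. Whenever $\mu_j(L_j)\ge\kappa'$ for all $j$, the signal $\dagger$ changes $u$ by $\sigma c$, up to an error of norm at most $\log(4/\kappa')$.

Start from a prior as in (iii). By induction, $n\ge1$ consecutive signals $\dagger$ lead to $\|u-n\sigma c\|\le n\sigma\zeta$, and hence to $u\in n\sigma Q_1$. This history has positive probability. Taking $n$ large and applying Step 2 proves (iii) for every admissible experiment satisfying (10).

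**Step 5: An open set of experiments.** Let $Y=\Theta\cup\{\dagger\}$ and

$$g_\theta=p_\theta\delta_{\theta^*}+(1-p_\theta)\delta_\theta.$$

For small $\eta>0$, define

$$f_\theta(\dagger)=\eta\psi_\theta,\qquad f_\theta(y)=(1-\eta\psi_\theta)\Big((1-\eta)g_\theta(y)+\frac\eta N\Big)\quad(y\in\Theta).\tag{11}$$

Condition (10) holds. As $\eta\to0$, the signal $\theta^*$ has probability $p_\theta+O(\eta)$ in state $\theta$. In the true state, all other signals together have probability $O(\eta)$. Every likelihood is at least a constant multiple of $\eta$. Hence the left side of (9) is $O(\eta\log(1/\eta))$, and $f$ is admissible for small $\eta$.

Applying (5) to the signal $\theta^*$ gives $\liminf_{\eta\to0}I(f,\theta^*)\ge\lambda'$. For $\theta\ne\theta^*$, the probability of the signal $\theta$ tends to $1-p_\theta>0$ in state $\theta$, and it is at most $\eta/N$ in every other state. So (5) gives $I(f,\theta)\to\infty$.

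For small $\eta$, the experiment therefore satisfies (i), (9) and (10). These are strict inequalities between continuous functions of $f$, so they hold on a neighborhood of it. □

### Remaining Proofs

*Proof of Proposition 2.* For each $\theta$, define the continuous rule

$$R^\theta(x)=M_\theta(x)\delta_\theta+\nu\big(x-M_\theta(x)[\delta_\theta]\big).$$

It gives $\theta$ the probability $M_\theta(x)$. Let $\omega(x)=-\log\min_\theta M_\theta(x)$. By (3) and (4), $\omega$ changes by at most $B$ in each period.

Let $s_1=1$ and $s_{i+1}=(s_i+2)^2$, and let $\theta^1,\theta^2,\dots$ cycle through $\Theta$. Use $R^{\theta^i}$ when $s_i+1\le\omega\le s_{i+1}$, and use $R^{\theta^1}$ when $\omega\le2$. On the remaining intervals, interpolate linearly in $\omega$ between the two adjacent rules. This defines a continuous rule.

Fix an experiment as in the statement and a false state $t$. Let $G=\{x\in P^\circ:x(e_t)\le\varepsilon\}$ for a small $\varepsilon\le1/2$. Convergence to $\delta_t$ requires the record to remain in $G$ from some period on. So it suffices to show that the exit time $\tau$ from $G$ is almost surely finite, from every $x_0\in G$.

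Since $I(f,t)>0$, the distribution $f_t$ is at a positive distance from the mixtures of the other $f_\theta$. For small $\varepsilon$, the total variation distance between $f_{\pi^{e_t}}$ and $f_\pi$, where $\pi=R(x)$, is therefore at least some $\alpha>0$ throughout $G$. By (4), at each $x\in G$ some signal multiplies $x(e_t)$ by at least $1+\alpha$.

Also $x(e_t)\ge M_{\theta^*}(x)\ge\exp(-\omega(x))$. So if $\omega(x)\le s$ with $s\ge1$, some string of $O(s)$ signals leads out of $G$, and this string has probability at least $\exp(-O(s))$. Treating visits separated by the length of such a string as successive trials gives a constant $C_1$ with

$$\mathbb E\,\#\{n<\tau:\omega(x_n)\le s\}\le\exp(C_1s)\qquad(s\ge1).\tag{12}$$

In particular, $\omega(x_n)\to\infty$ almost surely on $\{\tau=\infty\}$.

Take a large $i$ with $\theta^i=\theta^*$ and $s_i\ge\omega(x_0)$. Put $T=\lfloor(s_{i+1}-s_i-1)/B\rfloor$ and $I=I(f,\theta^*)$. On $\{\tau=\infty\}$, there is almost surely a last period $n$ with $\omega(x_n)\le s_i+1$. In periods $n+1,\dots,n+T$ the rule is $R^{\theta^*}$, so the middle term in (6) vanishes.

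On $G$ we have $x(e_{\theta^*})\ge1/2$. Hence the process $Z$ in (6) satisfies

$$-\omega-\log\|e_{\theta^*}\|\le Z\le\log2.$$

For large $i$, it follows that

$$\xi_{n+2}+\dots+\xi_{n+T+1}\le s_i+1+B+\log\big(2\|e_{\theta^*}\|\big)\le TI/2.$$

Each $\xi$ has conditional mean at least $I$. For any fixed $n$, Azuma's inequality therefore bounds the probability that this sum is at most $TI/2$, given the first $n$ signals, by $\exp(-TI^2/(32B^2))$. Summing over $n$ and using (12),

$$\Pr(\tau=\infty)\le\exp\Big(C_1(s_i+1)-\frac{TI^2}{32B^2}\Big).$$

Since $T\ge s_i^2/B-1$, the right side tends to zero as $i\to\infty$. □

*Proof of Proposition 3.* (i) A nonnegative function $h=\sum_ig_i(\theta_i)$ can be written as

$$h=\min h+\sum_i\big(g_i(\theta_i)-\min g_i\big).$$

It is therefore a nonnegative combination of the indicators $\mathbf 1\{\theta_i=a\}$. So every elementary function is a multiple of such an indicator, and each indicator has support of size $k^{d-1}$.

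(ii) By Carathéodory's theorem for cones, the constant $1$ is a nonnegative combination of at most $m+1$ elementary functions. Their supports cover $\Theta$, so $(m+1)K\ge N$. Every facet of $P$ has at least $m$ vertices, so $K\le N-m$.

(iii) Let $r=\lfloor(m+1)/3\rfloor$, so that $r\ge(m+1)/5$. Split $\Theta$ into $r$ groups whose sizes differ by at most one. Each group has at least three states. Identify each group with the vertices of a convex polygon, and let $V$ consist of the functions that are affine on each group.

Then $\dim V=3r\le m+1$, and A1 holds. The cone $V_+$ is the direct sum of the cones of the polygons. So an elementary function is supported on one group and vanishes at two adjacent vertices of that group. Hence $K=\lceil N/r\rceil-2\le5N/(m+1)$.

(iv) Here $V$ consists of the polynomials of degree at most two on $\{0,1\}^d$, and $m=d(d+1)/2$. Let $S=\sum_i\theta_i$ and $h=(S-1)(S-2)$. This function is nonnegative and vanishes at exactly the $m$ states with $S\in\{1,2\}$.

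An element of $V$ is determined by its values on $\{S\le2\}$. So any element that vanishes at these $m$ states is a multiple of $h$. Thus $h$ is elementary, and (ii) gives $K=2^d-m$. Finally, $2^{d-1}>m$ for $d\ge5$. □

*Proof of Corollary 2.* The agent faces the product experiment $f^{\otimes b}$.

(i) Under a mixture of false states, the conditional law of each signal given the earlier ones is again a mixture of false $f_\theta$. The chain rule for divergence therefore gives $I(f^{\otimes b},\theta^*)\ge bI(f,\theta^*)$.

For the second condition, let $\mu$ be supported on false states. Jensen's inequality and the subadditivity of the square root give

$$D_{\mathrm{KL}}\Big(f_{\theta^*}^{\otimes b}\,\Big\|\,\sum_\theta\mu(\theta)f_\theta^{\otimes b}\Big)\ge-2\log\Big(\rho^b\sum_\theta\sqrt{\mu(\theta)}\Big)\ge2b\log\frac1\rho-\log N.$$

The last expression exceeds $\log N\ge\log K$. In both cases Theorem 1(i) applies.

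(ii) Follow the proof of Theorem 2 with $b\lambda$ in place of $\lambda$. In the definition of $g_\theta$ used in (11), replace $p_\theta$ by $p_\theta^{1/b}$.

The batch $(\theta^*,\dots,\theta^*)$ then has probability $p_\theta+O(\eta)$ in state $\theta$, and every batch has likelihood at least a constant multiple of $\eta^b$. As in Step 5, $f^{\otimes b}$ is admissible for small $\eta$.

By (5), $\liminf_{\eta\to0}I(f,\theta^*)\ge\lambda'/b>\lambda$, and $I(f,\theta)\to\infty$ for $\theta\ne\theta^*$. Steps 2 and 3, applied to $f^{\otimes b}$, complete the proof. □
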